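# Elicitability and Incentive Margins of Signal-and-Prediction Mechanisms That Are Truthful under Every Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Knowledge-free peer prediction replaces the designer's knowledge of the prior with predictions reported by the agents. Earlier work gives conditions under which a lie is then penalized. We ask how heavily it can be penalized. We study mechanisms in which each agent reports a signal from a finite set and a posterior over the other signals, and in which honesty is at least a weak equilibrium under every prior. We first find the unique maximal set of priors at which such a mechanism can be strict. For payments in $[0,1]$, we then determine the largest possible penalty for a given lie, within a factor of 8, at every full-support prior. For decomposable mechanisms, which add an information score to a prediction score, we determine it within a factor of 3 at every prior. The two optima can be arbitrarily far apart. In a family with three conditionally independent binary signals, every decomposable mechanism in our class penalizes a lie by $O(\varepsilon)$, while one fixed non-decomposable mechanism penalizes it by a constant.

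**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Peer Prediction, Elicitability, Incentive Margins

## 1. INTRODUCTION

A platform that pays for reviews or labels often cannot check them, and so it compares each report with the reports of other people. Its budget is limited, and a reviewer may have outside reasons to misreport. The size of the penalty for a lie therefore matters as much as its sign.

The Peer Prediction method [6] creates such a penalty using the joint distribution of the agents' signals, called the *information structure*. The Bayesian Truth Serum [7] does without this knowledge by asking agents to predict one another's answers. Zhang and Chen [11] carried that idea to small, heterogeneous populations. In their Knowledge-Free Peer Prediction mechanism (KFPP), an agent's report is passed to a peer, and the agent is paid for the accuracy of that peer's updated forecast. KFPP is strictly truthful under a condition called *second-order stochastic relevance*.

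This design rewards an agent for what she teaches her peer. If her peers are much better informed than she is, she teaches them almost nothing, and lying costs her almost nothing. A designer who knew the information structure would have no such trouble, since well-informed peers are nearly an answer key. This raises two questions:

- Is second-order stochastic relevance a feature of one mechanism, or a limit on all mechanisms that rely on predictions?
- At a given information structure, how large a penalty for lying can predictions support, and does KFPP's design come close to it?

We consider mechanisms that ask for a signal and a joint posterior over the other signals. We require them to be *safe*: honesty must be an equilibrium, possibly a weak one, under every information structure. KFPP is safe.

For the first question, we show that a slight weakening of second-order stochastic relevance is necessary for a safe mechanism to be strict. One safe mechanism, *Audited Peer Prediction*, is strict whenever the weakened condition holds.

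For the second question, let payments lie in $[0,1]$. The *margin* of a lie is the least expected loss of an agent who tells it. We define two quantities, $\delta$ and $\kappa$, from the posteriors of the true and the false signal, and prove the following bounds on the best margin.

| Mechanisms | Information structures | Best margin |
|---|---|---|
| Safe | full support | between $\delta/4$ and $2\delta$ |
| Safe | all | between $\delta/4$ and $2m\delta$ |
| Safe and decomposable | all | between $\kappa$ and $3\kappa$ |

Here $m$ is the size of the smallest signal set of a peer. The upper bounds hold for each mechanism at each structure. The lower bounds use safe mechanisms tuned to the structure and the lie. We also give guarantees for mechanisms that are not tuned.

The margin $\kappa$ is attained by KFPP's information score with suitable scoring rules, so that design is nearly optimal among safe decomposable mechanisms. Decomposability itself can be very costly. Suppose that an agent sees a fair bit with error probability $1/3$, and two peers see it with error probability $\varepsilon>0$, all errors being independent. Every safe decomposable mechanism gives her a margin of at most $9\varepsilon$. Audited Peer Prediction, without tuning, gives her a margin that stays bounded away from zero as $\varepsilon\to0$.

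Section 2 presents the model, and Section 3 finds the maximal elicitable set. Sections 4 and 5 treat the margins of general and decomposable mechanisms. Section 6 discusses the results.

### 1.1 Other Related Work

Zhang and Chen [11] show that stochastic relevance characterizes signal elicitation when the structure is known, and leave the knowledge-free case open. Schoenebeck and Yu [10] obtain stronger equilibrium guarantees for three heterogeneous agents, again assuming a form of second-order stochastic relevance. Frongillo and Witkowski [2] characterize mechanisms that collect signals only. Zheng, Yu and Chen [12] give a necessary condition for general reports: different truthful reports must never come with the same belief about the peers' reports, even under different priors. Our Theorem 1 and Lemma 3 extend this reasoning to mixtures of priors and to nearby beliefs.

Radanovic and Faltings [8] study decomposable payments and prove impossibility results for them, with conditionally i.i.d. signals and predictions about a single peer. The Divergence-Based Bayesian Truth Serum [9], found independently by Kong and Schoenebeck [4], avoids these results for symmetric priors. It penalizes agents who report the same signal but different predictions. Our audit adapts their consistency check to heterogeneous agents. With joint predictions, we find that decomposability loses no information structures but can lose almost all of the margin.

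Jurca and Faltings [3] optimize payments for a required margin when the prior is known, and Li et al. [5] optimize bounded scoring rules against a ground truth. We use the simple betting rules familiar from the latter setting. The scale invariance in Lemma 1 also underlies the local scoring rules of Dawid, Lauritzen and Parry [1]. We know of no earlier matching bounds on the margins of knowledge-free mechanisms at individual heterogeneous priors.

## 2. THE SETTING

There are $n\ge2$ risk-neutral agents. Agent $i$ observes a signal $\theta_i$ in a finite set $\Theta_i$. An *information structure* is any distribution $P$ on $\Theta=\prod_i\Theta_i$. It is common knowledge among the agents. We omit the underlying event outcome, which plays no role in payments.

In a *prediction mechanism*, agent $i$ reports a pair $(s,p)\in\Theta_i\times\Delta(\Theta_{-i})$. She receives a real payment $h_i(s,p;V)$, where $V$ lists the reports of the other agents, her *peers*. If the mechanism randomizes, $h_i$ is the expected payment. Her *honest* report is $(\theta_i,P(\cdot\mid\theta_i))$.

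**Definition 1.** *A prediction mechanism is*

- safe *if honest reporting is a Bayesian Nash equilibrium under every information structure;*
- bounded *if all payments lie in $[0,1]$;*
- decomposable *if each $h_i(s,p;V)$ is a function of $(s,V)$ plus a function of $(p,V)$.*

A safe mechanism *elicits signals at* $P$ if, against honest peers, each report with a false signal pays strictly less in expectation than the honest report. This is required for every agent and every true signal of positive probability. It is the quasi-strict truthfulness of [11] for the signal elicitation query.

The model also covers indirect and sequential mechanisms whose truthful strategies depend only on an agent's signal and her posterior over the other signals. The designer can collect these two objects and play on her behalf. This only removes deviations, so our upper bounds carry over whenever those strategies form an equilibrium under every structure. KFPP with a finite-valued proper scoring rule becomes a safe decomposable mechanism in this way.

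Throughout, we fix an agent $i$, drop the subscript on $h_i$, and fix two distinct signals $x,x'\in\Theta_i$ of positive probability. Their posteriors are

$$a=P(\cdot\mid\theta_i=x),\qquad b=P(\cdot\mid\theta_i=x').$$

The index $j$ ranges over peers, and elements $c,d$ of $\Theta_{-i}$ are called *profiles*. We write $a_j$ for the marginal of $a$ on $\Theta_j$, and $\mathrm{TV}$ for total variation distance. For a profile $c$ of positive probability, $V_P(c)$ denotes the peers' honest reports at $c$.

**Definition 2.** *The* loss *from reporting $(x',p)$ on signal $x$, and the* margin *of the lie $x\to x'$, are*

$$\mathrm{loss}(P,p)=\mathbb E_{c\sim a}\big[h(x,a;V_P(c))-h(x',p;V_P(c))\big],\qquad \mathrm{mar}(P)=\inf_p\mathrm{loss}(P,p).$$

*$\mathrm{OPT}(P)$ is the supremum of $\mathrm{mar}(P)$ over safe bounded mechanisms. $\mathrm{OPT}_{\rm dec}(P)$ is the supremum over those that are also decomposable.*

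These benchmarks let the designer guess $P$ and target one lie, provided that the mechanism remains safe if the guess is wrong.

Our upper bounds use the fact that the peers' reports reveal only part of $P$. Let

$$N(c)=\{d\in\Theta_{-i}: d_j=c_j\text{ for some peer }j\}.$$

**Lemma 1.** *If $P$ and $Q$ give $c$ positive probability and are proportional on $\Theta_i\times N(c)$, then $V_P(c)=V_Q(c)$.*

*Proof.* Peer $j$'s posterior is the normalized restriction of the structure to the event $\theta_j=c_j$. This event lies inside $\Theta_i\times N(c)$. □

For a nonnegative function $f$ on profiles, let $P[f]$ be the structure obtained by replacing the row $P(x',\cdot)$ with $f$ and renormalizing. Signal $x$ still has posterior $a$ in $P[f]$.

**Definition 3.** *A prediction $p$* matches $b$ at $c$ *if $p(c)>0$ and $b=vp$ on $N(c)$ for some number $v>0$. The set of such $c$ is $G(p,b)$.*

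Equivalently, $p(c)>0$, and for every peer $j$ we have $b_j(c_j)>0$ and $p(\cdot\mid\theta_j=c_j)=b(\cdot\mid\theta_j=c_j)$. Indeed, the constants of proportionality for the different peers must all equal $b(c)/p(c)$.

## 3. THE MAXIMAL ELICITABLE SET

### 3.1 An Upper Bound

**Definition 4.** *Signal $x$* hides behind $x'$ *if, for every peer $j$ and every $y\in\Theta_j$ with $a_j(y)>0$,*

$$b_j(y)>0\quad\text{and}\quad a(\cdot\mid\theta_j=y)=b(\cdot\mid\theta_j=y).$$

*A structure is* separated *if no agent has two distinct signals of positive probability, one of which hides behind the other.*

Thus $x$ hides behind $x'$ exactly when $a$ matches $b$ throughout the support of $a$. This can happen even when $a$ and $b$ are far apart.

The next lemma builds two families of structures that look alike wherever a prediction matches. Let $m=\min_{j\ne i}|\Theta_j|$.

**Lemma 2.** *Suppose that $G=G(p,b)$ is nonempty. For some $r\le m$, there are structures $P_0=P,P_1,\dots,P_{r-1}$ in which $x$ has posterior $a$, and structures $Q_0,\dots,Q_{r-1}$ in which $x'$ has posterior $p$, with the following property. For each $c\in G$, the list $(V_{P_\ell}(c))_\ell$ is a rearrangement of $(V_{Q_\ell}(c))_\ell$.*

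*Proof.* Let $f=P(x',\cdot)$, and let $v_0,\dots,v_{r-1}$ be the distinct values of $f/p$ on $G$. For $c\in G$ and any peer $j$,

$$f(c)/p(c)=P(\theta_i=x')\,b_j(c_j)/p_j(c_j).$$

The ratio is therefore determined by $c_j$, and so $r\le m$.

Let $G_k$ be the part of $G$ where the ratio is $v_k$, and let

$$B_k=\operatorname{supp}(p)\cap\bigcup_{c\in G_k}N(c).$$

The sets $B_k$ are disjoint, because $f/p=v_k$ on $B_k$. With indices modulo $r$, define $f_\ell=v_{k+\ell}\,p$ on each $B_k$, and $f_\ell=f$ elsewhere. Set $P_\ell=P[f_\ell]$ and $Q_\ell=P[v_\ell\, p]$.

Take $c\in G_k$. At points of $N(c)$ outside $B_k$, both $p$ and $f_\ell$ vanish. Hence $f_\ell=v_{k+\ell}\,p$ on all of $N(c)$, and Lemma 1 gives $V_{P_\ell}(c)=V_{Q_{k+\ell}}(c)$. □

**Theorem 1.** *If $x$ hides behind $x'$ at $P$, then $\mathrm{loss}(P,a)=0$ in every safe prediction mechanism, bounded or not. Hence a safe prediction mechanism can elicit signals only at separated structures.*

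*Proof.* Apply Lemma 2 with $p=a$, so that $G$ is the support of $a$. Put $D(V)=h(x,a;V)-h(x',a;V)$. Then

$$\sum_\ell\mathbb E_{c\sim a}D(V_{P_\ell}(c))=\sum_\ell\mathbb E_{c\sim a}D(V_{Q_\ell}(c)).$$

Each term on the left is nonnegative, since $(x,a)$ is the honest report of signal $x$ under $P_\ell$. Each term on the right is nonpositive, since $(x',a)$ is the honest report of signal $x'$ under $Q_\ell$. All terms therefore vanish, including the one for $P_0=P$. □

### 3.2 Audited Peer Prediction

A scoring rule $S(p,c)$ is *proper* if

$$d_S(q,p):=\mathbb E_{c\sim q}[S(q,c)-S(p,c)]\ge0$$

for all $p,q$. Given a proper rule $S$ with values in $[0,1]$, *Audited Peer Prediction* treats each agent $i$ as follows.

1. Agent $i$ reports $(s,p)$, and each peer $j$ reports $(c_j,q^j)$.
2. Agent $i$ *passes* if $p(c)>0$ and, for every peer $j$,
$$q^j(\theta_i=s)>0\quad\text{and}\quad q^j(\cdot\mid\theta_i=s)=p(\cdot\mid\theta_j=c_j).$$
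Both sides of the equality are distributions over the signals of the agents other than $i$ and $j$.
3. She is paid $S(p,c)$ if she passes, and $0$ otherwise.

The audit checks that any two agents would agree about everyone else after exchanging their reported signals.

Suppose that the peers are honest. An honest agent then passes with probability one. A report $(x',p)$ passes exactly on $G(p,b)$, and a report of a signal of probability zero never passes. If $F$ is the set of profiles at which a report $(s,p)$ fails, an agent with signal $x$ who makes that report loses

$$d_S(a,p)+\sum_{c\in F}a(c)S(p,c).\tag{1}$$

This is nonnegative, so the mechanism is safe and bounded.

As a default we use a smoothed logarithmic rule. Let $K=|\Theta_{-i}|$ and $\bar p(c)=\frac12p(c)+\frac1{2K}$, and set

$$S^*(p,c)=1+\frac{\ln\bar p(c)+\frac1K\sum_d\ln\bar p(d)}{4\ln(2K)}\ \in\ [\tfrac12,1].$$

By Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, we have

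$$d_{S^*}(a,p)=\frac{\mathrm{KL}(\bar a\,\|\,\bar p)}{2\ln(2K)}\ge\frac{\mathrm{TV}(a,p)^2}{4\ln(2K)}.\tag{2}$$

**Theorem 2.** *In Audited Peer Prediction with $S^*$, honesty is a strict Bayesian Nash equilibrium at every separated structure. The separated structures are therefore the unique maximal set at which a safe prediction mechanism can elicit signals.*

*Proof.* Consider a report $(s,p)\ne(x,a)$. If $p\ne a$, the first term of (1) is positive by (2). If $p=a$, then $s\neq x$. Either $s$ has probability zero or $x$ does not hide behind $s$, and in both cases $a(F)>0$. Since $S^*\ge\frac12$, the second term of (1) is positive. Maximality follows from Theorem 1. □

## 4. THE OPTIMAL MARGIN

An agent who claims $x'$ must also choose a prediction. She would like it to be close to her belief, and she would like it to pass the audit. The following quantity measures how far she must fall short of these two aims:

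$$\delta=\delta(a,b)=\inf_p\ \Big\{\mathrm{TV}(a,p)+1-a\big(G(p,b)\big)\Big\}.$$

Although $\delta$ is defined through one particular audit, it limits every safe bounded mechanism.

### 4.1 Matching Bounds

**Lemma 3.** *Consider a safe bounded mechanism. Let $x$ have posterior $a$ in each of $r$ structures $P_\ell$, and let $x'$ have posterior $p$ in each of $r$ structures $Q_\ell$. Let $G$ be a set of profiles that have positive probability in all these structures. Suppose that for each $c\in G$ the lists $(V_{P_\ell}(c))_\ell$ and $(V_{Q_\ell}(c))_\ell$ share at least $(1-\eta)r$ entries, counted with multiplicity. Then*

$$\frac1r\sum_\ell\mathrm{loss}(P_\ell,p)\le2\big(\mathrm{TV}(a,p)+1-a(G)+\eta\big).$$

*Proof.* Draw $\ell$ uniformly. Let $\mu$ be the law of $V_{P_\ell}(c)$ for $c\sim a$, and let $\nu$ be the law of $V_{Q_\ell}(c)$ for $c\sim p$. Their common mass satisfies

$$1-\mathrm{TV}(\mu,\nu)\ge(1-\eta)\sum_{c\in G}\min\{a(c),p(c)\}\ge a(G)-\mathrm{TV}(a,p)-\eta.$$

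Let $D(V)=h(x,a;V)-h(x',p;V)\in[-1,1]$. Safety at the structures $Q_\ell$ gives $\mathbb E_\nu D\le0$. The average loss is $\mathbb E_\mu D$, which is therefore at most $2\,\mathrm{TV}(\mu,\nu)$. □

**Theorem 3.** *For every structure $P$ and every lie $x\to x'$:*

1. *Some safe bounded mechanism has margin at least $\delta/4$ at every structure in which $x$ and $x'$ have posteriors $a$ and $b$.*
2. *$\mathrm{OPT}(P)\le2m\delta$.*
3. *If $b(c)>0$ for every profile $c$ of positive probability, and in particular if $P$ has full support, then $\mathrm{OPT}(P)\le2\delta$.*
4. *Every safe bounded mechanism satisfies $\inf_{\lambda>0}\mathrm{mar}(P[\lambda b])\le2\delta$.*

The structures $P[\lambda b]$ all have posteriors $a$ and $b$. So parts 1 and 4 show, with no support assumption, that the best guarantee depending only on the two posteriors lies between $\delta/4$ and $2\delta$.

*Proof.* *Part 1.* Let $\rho=\delta/2$ and $E_p=\{c:p(c)>a(c)\}$. Define

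$$S(p,c)=\begin{cases}\frac12&\text{if }\mathrm{TV}(a,p)\le\rho,\\[2pt] \frac12\big(1+\mathbf 1[c\in E_p]-a(E_p)-\rho\big)&\text{otherwise.}\end{cases}$$

In the second case $a(E_p)+\rho<p(E_p)\le1$, so $S$ takes values in $[0,1]$. Consider the menu that consists of the constant $\frac12$ and the bets $\frac12(1+\mathbf 1_E-a(E)-\rho)$ for all sets $E$. The function $S(p,\cdot)$ is an item with the largest expectation under $p$, so $S$ is proper.

Use Audited Peer Prediction with this rule for agent $i$. If $\mathrm{TV}(a,p)>\rho$, the first term of (1) equals $\rho/2=\delta/4$. Otherwise, by the definition of $\delta$, the report $(x',p)$ fails with probability at least $\delta-\rho$. The second term of (1) is then at least $\delta/4$.

For the remaining parts, fix $p$ and write $G=G(p,b)$ and $\sigma=\mathrm{TV}(a,p)+1-a(G)$. It suffices to prove each bound with $\sigma$ in place of $\delta$. If $G$ is empty, then $\sigma\ge1$ and the bounds are trivial, so assume that it is nonempty.

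*Part 2.* Take the structures of Lemma 2. By safety, each $\mathrm{loss}(P_\ell,p)$ is nonnegative. Lemma 3 with $\eta=0$ gives

$$\mathrm{loss}(P,p)\le\sum_\ell\mathrm{loss}(P_\ell,p)\le2m\sigma.$$

*Part 3.* Define $Q$, up to normalization, as follows. If $b(d)>0$, let $Q(s,d)=P(s,d)\,p(d)/b(d)$ for every $s\in\Theta_i$. If $b(d)=0$, let $Q(x',d)=P(\theta_i=x')\,p(d)$, and let $Q(s,d)=0$ for $s\ne x'$. Then $x'$ has posterior $p$ in $Q$.

Let $c\in G$, with $b=vp$ on $N(c)$, and let $d\in N(c)$. If $b(d)>0$, then $Q(\cdot,d)=P(\cdot,d)/v$. If $b(d)=0$, then $Q(\cdot,d)=0$ because $p(d)=0$, and $P(\cdot,d)=0$ by hypothesis. Hence $V_Q(c)=V_P(c)$ by Lemma 1. Now apply Lemma 3 with $r=1$ and $\eta=0$.

*Part 4.* Let $v_1,\dots,v_k$ be the values of $b/p$ on $G$. For an integer $T$, list the products $\lambda=v_1^{e_1}\cdots v_k^{e_k}$ over all $e\in\{1,\dots,T\}^k$, keeping repetitions. If $c\in G$ has ratio $v_t$, Lemma 1 gives

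$$V_{P[\lambda b]}(c)=V_{P[\lambda v_t p]}(c).$$

Increasing $e_t$ by one thus pairs all but a fraction $1/T$ of the entries of $(V_{P[\lambda b]}(c))_\lambda$ with equal entries of $(V_{P[\lambda p]}(c))_\lambda$. By Lemma 3, some $\lambda$ has $\mathrm{loss}(P[\lambda b],p)\le2\sigma+2/T$. Let $T\to\infty$. □

### 4.2 Comparison with a Known Structure

A designer who knows $P$ and pays in $[0,1]$ can achieve margin $\mathrm{TV}(a,b)$. With $E=\{a>b\}$, he gives each reported signal the better of the bet $\mathbf 1_E$ and the constant $b(E)$. He cannot exceed $2\,\mathrm{TV}(a,b)$, because $x$ can imitate $x'$, and $x'$ weakly prefers its own report. The next result compares $\delta$ with this benchmark.

**Proposition 1.** *Let $n\ge3$ and let $P$ have full support. Then*

$$\min_{G\ne\emptyset}\mathrm{TV}\big(a,b(\cdot\mid G)\big)\le\delta\le\mathrm{TV}(a,b).$$

*If also $b\le Ra$ pointwise, then $\delta\ge\mathrm{TV}(a,b)/R$.*

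*Proof.* The upper bound follows by taking $p=b$.

For the lower bound, fix $p$ and let $G=G(p,b)$. If $G$ is empty, the expression defining $\delta$ is at least $1$. Suppose that it is nonempty. There are at least two peers, so any two sets $N(c)$ and $N(d)$ intersect. Since $b$ is positive, $b/p$ takes a single value on $G$. As $p(G)\le1$, it follows that $p\le b_G:=b(\cdot\mid G)$ on $G$. Hence

$$\mathrm{TV}(a,b_G)=1-a(G)+\sum_{c\in G}(a-b_G)^+(c)\le1-a(G)+\mathrm{TV}(a,p).$$

Finally, suppose that $b\le Ra$, which forces $R\ge1$. For every nonempty $G$,

$$\mathrm{TV}(a,b)=\sum_c(b-a)^+(c)\le\sum_{c\in G}(b_G-a)^+(c)+(R-1)(1-a(G))\le R\cdot\mathrm{TV}(a,b_G).\qquad\square$$

With three or more agents, full support and bounded likelihood ratios, safety therefore costs only a constant factor.

### 4.3 A Mechanism without Tuning

The rule in Theorem 3(1) depends on $a$ and $b$. The fixed rule $S^*$ gives a margin quadratic in $\delta$, and no fixed bounded mechanism can guarantee a smaller exponent.

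**Theorem 4.**

1. *For every structure and every lie, Audited Peer Prediction with $S^*$ has margin at least $\delta^2/(2+4\ln(2K))$.*
2. *Let there be three agents with binary signals. For every bounded prediction mechanism and every $\eta>0$, there are a full-support structure and a lie with $0<\delta<\eta$ and margin at most $7\delta^2$.*

*Proof.* *Part 1.* Let $\tau=\mathrm{TV}(a,p)$ and $\beta=1-a(G(p,b))$. By (1), (2), the bound $\beta\ge\beta^2$ and the Cauchy–Schwarz inequality,

$$\mathrm{loss}(P,p)\ge\frac{\tau^2}{4\ln(2K)}+\frac{\beta^2}{2}\ge\frac{(\tau+\beta)^2}{2+4\ln(2K)}.$$

The claim follows because $\tau+\beta\ge\delta$.

*Part 2.* Fix an integer $M>1/\eta$ and let $\rho=2^{1/M}$. For $0\le k\le M$, put $\alpha_k=\rho^k/(1+\rho^k)$ and $s_k=k\bmod2$. The gaps $\gamma_k=\alpha_{k+1}-\alpha_k$ lie in $(0,1/M)$ and sum to $1/6$. On the profiles $(00,01,10,11)$, define

$$\phi_{k,t}=(\rho^{t+k},\,1,\,1,\,\rho^t),$$

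and let $a^{k,t}$ be its normalization. Draw $t,t'$ independently and uniformly from $\{T+1,\dots,2T\}$. All $o(1)$ terms below refer to $T\to\infty$ and are uniform in $k,t,t'$. In particular, $a^{k,t}=(\alpha_k,0,0,1-\alpha_k)+o(1)$.

Consider the structure whose row $s_k$ is $\phi_{k,t}$ and whose other row is $\phi_{0,t'}$, up to a common normalization. For $c\in\{00,11\}$, let $H_k(c)$ be the payment for the report $(s_k,a^{k,t})$ against honest peers at $c$, averaged over $t,t'$.

Replacing the other row by $\phi_{l,t'}$, for any $0\le l\le M$, changes this average by at most $M/T$. This follows from Lemma 1, because $\phi_{l,t'}=\phi_{0,t'}$ on $N(11)$ and $\phi_{l,t'}=\phi_{0,t'+l}$ on $N(00)$.

Now take the structure with row $s_k$ equal to $\phi_{k,t}$ and row $s_{k+1}$ equal to $\phi_{k+1,t'}$. Let each of the two signals imitate the honest report of the other. With $\Delta_k=H_k(00)-H_k(11)$, the sum of the two losses has average

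$$\gamma_k(\Delta_{k+1}-\Delta_k)+o(1).$$

Since $\sum_k(\Delta_{k+1}-\Delta_k)\le2=12\sum_k\gamma_k$, some $k$ has $\Delta_{k+1}-\Delta_k\le12\gamma_k$. For this $k$ and some $t,t'$, one of the two lies has margin at most $6\gamma_k^2+o(1)$.

For either lie, $\mathrm{TV}(a,b)=\gamma_k+o(1)$. If $G$ contains both $00$ and $11$, then $\mathrm{TV}(a,b(\cdot\mid G))=\gamma_k+o(1)$. Otherwise this distance is at least $1/3-o(1)$, which exceeds $\gamma_k$. Proposition 1 gives $\delta=\gamma_k+o(1)$, and the claim follows for large $T$. □

## 5. DECOMPOSABLE MECHANISMS

In a decomposable mechanism, the choice of a prediction has no effect on the cost of a false signal. The relevant quantity is now

$$\kappa=\kappa(a,b)=\min_{w}\ \sum_c\max_{j\ne i}\big|a(c)-w_j(c_j)\,b(c)\big|,$$

where each $w_j:\Theta_j\to[0,\infty)$ is a reweighting by one peer's signal. This is the value of a linear program. It is small when every peer's signal, taken alone, nearly explains the difference between $a$ and $b$. It is zero exactly when $x$ hides behind $x'$.

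**Theorem 5.** *For every structure $P$ and every lie $x\to x'$,*

$$\kappa\le\mathrm{OPT}_{\rm dec}(P)\le3\kappa.$$

*Moreover, one fixed safe, bounded, decomposable mechanism has margin at least $\kappa/(4(n-1)|\Theta_i|)$ for every structure and every lie.*

*Proof.* *Upper bound.* In a bounded decomposable mechanism, the difference $h(x,p;V)-h(x',p;V)$ lies in $[-1,1]$ and does not depend on $p$. Let $D(c)$ be its value at $V=V_P(c)$, with $D(c)=0$ if $c$ has probability zero. Taking $p=a$ shows that $\mathrm{mar}(P)\le\sum_ca(c)D(c)$.

Given sets $Y_j\subseteq\Theta_j$, let

$$I=\{c:c_j\in Y_j\text{ for all }j\},\qquad U=\{c:c_j\in Y_j\text{ for some }j\}.$$

We claim that

$$\sum_{c\in I}b(c)D(c)\le b(U\setminus I).\tag{3}$$

This is trivial if $b(U)=0$. Otherwise, let $Q$ be $P$ conditioned on $\theta_{-i}\in U$. For $c\in I$ we have $N(c)\subseteq U$, so $V_Q(c)=V_P(c)$ whenever $b(c)>0$. Under $Q$, signal $x'$ has posterior $b(\cdot\mid U)$. Her gain from claiming $x$ is $D(c)$ on $I$ and at least $-1$ on $U\setminus I$. Safety makes her expected gain nonpositive, which proves (3).

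Take a minimizer $w$. Apply (3) to the sets $Y_j=\{y:w_j(y)>t\}$ and integrate over $t\ge0$. With

$$u(c)=b(c)\min_jw_j(c_j),\qquad u'(c)=b(c)\max_jw_j(c_j),$$

we obtain

$$\sum_cu(c)D(c)\le\sum_c\big(u'(c)-u(c)\big).$$

Let $e(c)=\max_j|a(c)-w_j(c_j)b(c)|$. Then $|a-u|\le e$ and $u'-u\le2e$, so

$$\sum_ca(c)D(c)\le\sum_ce(c)+\sum_cu(c)D(c)\le3\sum_ce(c)=3\kappa.$$

*Lower bound.* We can write

$$\kappa=\min_{w\ge0}\max_g\sum_{c}\sum_jg_j(c)\big(a(c)-w_j(c_j)b(c)\big),$$

where $g$ ranges over families of functions with $\sum_j|g_j(c)|\le1$ for every $c$. Linear programming duality exchanges the minimum and the maximum. It yields such a family with

$$\sum_j\sum_ca(c)g_j(c)=\kappa,\qquad\sum_{c:\,c_j=y}b(c)g_j(c)\le0\quad\text{for all }j,y.\tag{4}$$

Regard $g_j$ as a bet. Suppose that agent $i$ reports signal $s$ and peer $j$ reports $(y,q^j)$. Set $\chi_j=1$ if $\sum_zq^j(s,z)\,g_j(y,z)>0$, and $\chi_j=0$ otherwise, where $z$ ranges over the signals of the remaining agents. Pay agent $i$

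$$\sum_j\big(\chi_j\,g_j(c)+\max\{-g_j(c),0\}\big),$$

where $c$ is the reported profile, and pay the others a constant. The $j$th summand lies in $[0,|g_j(c)|]$, so the mechanism is bounded. It is decomposable because it ignores agent $i$'s prediction.

Under any structure with honest peers, a true report takes the bet $g_j$ at exactly those $y$ where its conditional expectation is positive. No report does better, so the mechanism is safe. At $P$, the report $x'$ takes no bets, by (4). The report $x$ does at least as well as taking every bet, which gains $\kappa$.

*A fixed mechanism.* Draw a peer $j$ and a reference signal $t\in\Theta_i$ uniformly. Let $s$ be agent $i$'s reported signal, and let $z$ list the signals reported by the agents other than $i$ and $j$. The payment is:

- $0$, if $q^j(\theta_i=s)=0$;
- $\frac12$, if $q^j(\theta_i=s)>0$ and $q^j(\theta_i=t)=0$;
- $\frac12\big(1+\mathbf 1[z\in E]-q^j(E\mid t)\big)$ otherwise, where $E=\{z':q^j(z'\mid s)>q^j(z'\mid t)\}$.

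Fix $j$, $t$ and $\theta_j=y$, and let the peers be honest. A true report selects the best set $E$ in the third case, and it earns at least $\frac12$ in expectation in all cases. Hence the mechanism is safe.

Now take $t=x'$. If $b_j(y)>0$, the lie $x\to x'$ loses $\frac12\mathrm{TV}(a(\cdot\mid\theta_j=y),b(\cdot\mid\theta_j=y))$. If $b_j(y)=0$, it loses $\frac12$. Put $w_j(y)=a_j(y)/b_j(y)$, or $0$ if $b_j(y)=0$. Averaged over $y\sim a_j$, the loss is at least $\frac14\sum_c|a(c)-w_j(c_j)b(c)|$. These quantities sum over $j$ to at least $\kappa/4$. Other values of $t$ contribute nonnegative losses, and each pair $(j,t)$ has probability $1/((n-1)|\Theta_i|)$. □

Both constructions score a peer's forecast after conditioning it on the agent's report, as KFPP does. Mixing in a bounded, strictly proper score for each agent's own prediction makes honest predictions strictly optimal, at an arbitrarily small cost in margin.

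**Corollary 1.** *Let three agents observe a fair bit with independent errors. Let the error probability be $1/3$ for agent 1 and $\varepsilon\in(0,\frac12)$ for the other two. For either lie of agent 1,*

$$\mathrm{OPT}_{\rm dec}\le9\varepsilon,\qquad\mathrm{OPT}\ge\frac{1-2\varepsilon}{24},$$

*and Audited Peer Prediction with $S^*$ has margin at least $(1-2\varepsilon)^2/372$.*

*Proof.* By symmetry, take $x=0$ and $x'=1$. Let $\pi_0$ and $\pi_1$ be the laws of the peers' signals given the bit. Then $a=\frac23\pi_0+\frac13\pi_1$ and $b=\frac13\pi_0+\frac23\pi_1$.

Choose $w_j(0)=2$ and $w_j(1)=\frac12$. Since $a-2b=-\pi_1$ and $a-\frac12b=\frac12\pi_0$,

$$\kappa\le\pi_1(\text{some peer sees }0)+\tfrac12\pi_0(\text{some peer sees }1)\le3\varepsilon.$$

Theorem 5 gives the first bound.

Next, $b\le2a$, and one peer's marginal shows that $\mathrm{TV}(a,b)\ge(1-2\varepsilon)/3$. Proposition 1 gives $\delta\ge(1-2\varepsilon)/6$. Apply Theorem 3(1), and Theorem 4(1) with $K=4$. □

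## 6. DISCUSSION

### 6.1 Elicitability

Suppose that every signal has positive probability. Stochastic relevance asks that $a\ne b$ for every lie. Second-order stochastic relevance [11] asks for a peer signal that is possible under $x$ and at which the peer's forecast depends on whether she hears $x$ or $x'$. If she knows $x'$ to be impossible, her forecast on hearing it is taken to be her original one. Separation differs only in counting this last case as a detected lie. Hence

$$\text{second-order stochastically relevant}\ \Rightarrow\ \text{separated}\ \Rightarrow\ \text{stochastically relevant}.$$

Neither implication reverses. Three agents who all see the same fair bit form a separated structure that is not second-order stochastically relevant. The structure of Corollary 1 at $\varepsilon=0$ is stochastically relevant but not separated. For $n\ge3$ and full support, the three conditions coincide: the first two agree by definition, and by Proposition 1, hiding forces $a=b$.

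Zhang and Chen ask whether a knowledge-free mechanism can cover every stochastically relevant structure. For honest reporting in a prediction mechanism, the answer is no even without safety. Compare the structure at $\varepsilon=0$ with its variant in which the bit is $0$ with probability $4/5$. Both are stochastically relevant. Signal $0$ in the first and signal $1$ in the second give agent 1 the same belief about her peers' reports, so they cannot strictly prefer different reports.

This obstruction depends on the report format. If a peer may announce the whole structure, the designer can run a known-prior mechanism on her announcement.

### 6.2 Comparing Audited Peer Prediction to Previous Mechanisms

Audited Peer Prediction has one round and bounded payments, and it is strict on a larger set of structures than the one established for KFPP. By Corollary 1, its margin can exceed KFPP's by an unbounded factor, whichever scoring rules KFPP uses with total payments in $[0,1]$.

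The gain relies on precise reports about unlikely events, and some such sensitivity is unavoidable. Theorem 1 forces a zero margin at $\varepsilon=0$, so the margin of any fixed safe mechanism with continuous payments tends to zero with $\varepsilon$.

Our upper bounds on OPT and $\mathrm{OPT}_{\rm dec}$ do not apply to mechanisms that are truthful only on a restricted family, such as symmetric priors. We also make no claim about other equilibria, which are the subject of [4, 10].

### 6.3 Future Directions

1. Decide whether the factor $m$ in Theorem 3(2) is needed for structures without full support.
2. Determine the best margin when reported predictions carry errors of a given size.
3. Determine how much of the margin can be kept if honesty must also be the best-paid equilibrium.
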